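\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal Index Assignment for Uniform Quantizers and $M$-ary Symmetric Channels ($M\ge4$) under Absolute Error via an Odd-Cycle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to assign the equally spaced, equiprobable levels of a scalar quantizer to blocks of channel symbols so as to minimize the mean absolute error under maximum-likelihood (ML) decoding. Harper and Lindsey proved in 1964 that the natural code is optimal for symmetric channels when blocks with more than one error are neglected. We remove this assumption for all alphabets with at least four symbols: the natural code is optimal for every block length and every signal-to-noise ratio (SNR). The positions of the block may have different alphabet sizes $M_i\ge4$ and different crossover probabilities $0<\epsilon_i\le1/M_i$. They should then be ordered by increasing $(M_i+1)\epsilon_i/(1+\epsilon_i)$. For identical positions we find all optimal assignments. We also treat a soft-decision receiver that estimates the distribution function of the level. For identical binary or ternary positions we prove optimality when $\epsilon\le1/4$, which covers BPSK, $3$-PSK and QPSK blocks of any length at SNRs above $-3.4$ dB.
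\end{abstract}

\section{Introduction}

An index assignment (IA) decides which channel word carries which quantization level. It limits the damage done by channel errors without adding redundancy. Exactly optimal assignments are rare, and those known to be optimal at every noise level concern squared error. For a uniform quantizer and the binary symmetric channel (BSC), the natural binary code minimizes the mean-squared error \cite{crimmins,mna}. The reason is that this code is a linear function of the bits. For one $M$-ary phase shift keying ($M$-PSK) symbol, Yao and Mow \cite{yao} proved that the zigzag mapping, previously known to be optimal at high SNR, is optimal at all SNRs.

The same question, whether the high-SNR solution stays optimal as the noise grows, arises for the original IA problem, which concerns blocks of symbols and \emph{absolute} error. Harper \cite{harper} proved that the natural binary code is optimal when only single errors are counted. Lindsey \cite{lindsey} extended this to arbitrary alphabets. Bernstein, Steiglitz and Hopcroft \cite{bsh} found the optimal codes for a BSC with small crossover probability. They include the natural and Gray codes. Recently Tian \cite{tian} settled the binary problem for the $r$-th power of the error, $1<r<2$, again for single errors. At a fixed noise level, however, a long block almost always contains many errors. We know of no published result that identifies the optimum under absolute error in that regime.

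The arguments of Harper and Lindsey show that each initial segment of the natural order has the smallest possible boundary. That method does not survive multiple errors. On a fixed BSC, for example, very small Hamming balls are harder to leave than subcubes of the same size \cite{odonnell}. We treat all initial segments at once, through the function that compares the ranks of two words. Its sign cannot alternate around a cycle of odd length. This is the odd-cycle inequality for cuts \cite{bm}. Kindler and O'Donnell \cite{ko} used a chain of equally noisy steps in a similar way to obtain Gaussian noise-sensitivity bounds at special correlations. Our cycles also give sharp bounds only for special auxiliary channels. We then show that, for $M\ge4$, every symmetric channel is dominated by a mixture of these, with no loss for the natural code.

Section II formulates the problem. Section III states the inequality and derives the optimal IA for alphabets of size at least four. Section IV treats binary and ternary alphabets, where our result is limited to identical channels with $\epsilon\le1/4$. Section V considers soft decisions, and Section VI gives examples. The longer proofs are in the appendices.

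\section{Problem Formulation}

Let $V=\prod_{i=1}^L\{0,\ldots,M_i-1\}$ and $N=|V|$. The quantizer has $N$ equiprobable, equally spaced levels, which we scale to $0,1,\ldots,N-1$. An IA is a bijection $\pi:V\to\{0,\ldots,N-1\}$. The transmitted word $X$ is uniform on $V$.

The positions are sent over independent symmetric channels. In position $i$, each of the $M_i-1$ wrong symbols is detected with probability $\epsilon_i$. Throughout the paper,
\[
0<\epsilon_i\le 1/M_i .
\]
ML detection of orthogonal or simplex signals over the additive white Gaussian noise (AWGN) channel gives such a channel at every SNR. If $Y$ is the detected word, the decoder outputs $\pi(Y)$. The channel mean absolute error (MAE) is
\begin{equation}
D(\pi)=\E\,|\pi(X)-\pi(Y)| .
\end{equation}
Define
\begin{equation}
a_i=\frac{1-(M_i-1)\epsilon_i}{M_i},\qquad
d_i=\frac{(M_i+1)\epsilon_i}{3(1+\epsilon_i)},\qquad
p_i=(1-a_i)\prod_{j<i}a_j ,
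\end{equation}
and put $\kappa=\sum_ip_i=1-\prod_ia_i$.

The \emph{natural code} is $\pi_{\rm nat}(x)=\sum_ix_iN_i$, where $N_i=\prod_{j>i}M_j$. Suppose its first error is in position $i$. Then $X_i-Y_i$ fixes the sign of the total error, and the later positions contribute zero on average. Since $\E|X_i-Y_i|=\epsilon_i(M_i^2-1)/3$, we obtain
\begin{equation}\label{nat}
D(\pi_{\rm nat})=\sum_{i=1}^LN_i\,\frac{\epsilon_i(M_i^2-1)}{3}\prod_{j<i}M_ja_j=N\sum_{i=1}^Lp_id_i .
\end{equation}

For any IA, define the comparison function $T_\pi(x,z)=\operatorname{sgn}(\pi(x)-\pi(z))$. Counting the words ranked between $x$ and $y$ gives
\[
\sum_{z\in V}T_\pi(x,z)T_\pi(y,z)=N-2|\pi(x)-\pi(y)|-\mathbf 1\{x=y\}.
\]
Let $Z$ be uniform on $V$ and independent of $(X,Y)$. Then
\begin{equation}\label{reform}
\E\,T_\pi(X,Z)T_\pi(Y,Z)=\kappa-\frac{2D(\pi)}{N}.
\end{equation}
The IA problem is therefore to maximize the left-hand side of \eqref{reform}.

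\section{Optimal Index Assignment based on an Odd-Cycle Inequality}

Call $T:V\times V\to[-1,1]$ \emph{antisymmetric} if $T(x,z)=-T(z,x)$. Such a function need not come from an ordering. The following inequality is proved in Appendix A.

\begin{Theorem}\label{ineq}
Suppose that all $M_i\ge4$ and that $d_1\le\cdots\le d_L$. Every antisymmetric $T:V\times V\to[-1,1]$ satisfies
\begin{equation}\label{main}
\E\,T(X,Z)T(Y,Z)\le\sum_{i=1}^Lp_i(1-2d_i).
\end{equation}
\end{Theorem}

Taking $T=T_\pi$ and using \eqref{nat} and \eqref{reform} gives our main result.

\begin{Theorem}\label{IA}
Suppose that $M_i\ge4$ and $0<\epsilon_i\le1/M_i$ for all $i$. Number the positions so that $d_1\le\cdots\le d_L$. For equiprobable, equally spaced levels and every $L$, the natural code minimizes the channel MAE under ML decoding. In particular, if all $M_i=M$ and all $\epsilon_i=\epsilon$, then
\begin{equation}\label{closed}
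\min_\pi D(\pi)=\frac{(M+1)\epsilon}{3(1+\epsilon)}\Big(M^L-\big(1-(M-1)\epsilon\big)^L\Big).
\end{equation}
\end{Theorem}

For example, let $M=4$ and $L=2$. None of the $16!$ assignments has MAE below $25\epsilon-15\epsilon^2$ for any $\epsilon\le1/4$, and $\pi(x)=4x_1+x_2$ attains this value.

\begin{Remark}
Theorem \ref{IA} cannot be proved one initial segment at a time, even at high SNR. Take $(M_1,M_2)=(4,5)$ and $(\epsilon_1,\epsilon_2)=(7\eta,6\eta)$ with $\eta$ small. Then $d_1<d_2$, so the first two words of the optimal code differ in position $2$. A pair of words differing in position $1$ is strictly harder to leave. This example also shows that equal spacing cannot be dropped: the natural code loses if the gap after the second level is large enough.
\end{Remark}

For identical positions we can list all the optima. Choose a position $i$, a permutation $g$ of the alphabet, and for each symbol $c$ an IA $\pi_c$ of the other $L-1$ positions. Writing $x_{-i}$ for $x$ with position $i$ deleted, put
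\begin{equation}\label{tree}
\pi(x)=g(x_i)M^{L-1}+\pi_{x_i}(x_{-i}).
\end{equation}
We call $\pi$ a \emph{tree assignment} if $L=0$, or if it has the form \eqref{tree} with every $\pi_c$ a tree assignment. The natural code and the reflected $M$-ary Gray code are examples.

\begin{Theorem}\label{unique}
Suppose that all $M_i=M\ge4$ and all $\epsilon_i=\epsilon$, with $0<\epsilon<1/M$. An IA minimizes the channel MAE if and only if it is a tree assignment.
\end{Theorem}

The proof is in Appendix B. For these channels, then, the whole set of optimal assignments is independent of the SNR.

\section{Optimal Index Assignment for BPSK, $3$-PSK and QPSK Blocks}

Smaller alphabets need an additional argument, given in Appendix C. It does not reach the lowest SNRs.

\begin{Theorem}\label{small}
Suppose that all $M_i=M\in\{2,3\}$ and all $\epsilon_i=\epsilon\le1/4$. For every $L$, the natural code minimizes the channel MAE, and \eqref{closed} holds.
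\end{Theorem}

Over the AWGN channel, BPSK gives a BSC with $\epsilon=Q(\sqrt{2E_s/N_0})$. A QPSK symbol gives two independent BSCs with $\epsilon=Q(\sqrt{E_s/N_0})$. A $3$-PSK symbol gives a ternary symmetric channel with $\epsilon\le Q(\sqrt{3E_s/(2N_0)})$. Theorem \ref{small} therefore applies when $E_s/N_0$ is at least $-6.4$ dB, $-3.4$ dB and $-5.1$ dB, respectively. For QPSK, the optimal IA is the natural binary code on the $2L$ in-phase and quadrature bits.

\section{Optimal Index Assignment under Soft Decisions}

Now let the receiver observe the unquantized outputs $\Omega=(\Omega_1,\ldots,\Omega_L)$ of independent channels with densities $W_i(\omega|x)$. Call a channel \emph{fully symmetric} if every permutation of its inputs is matched by a measure-preserving relabeling of its outputs. Orthogonal and simplex signals over the AWGN channel have this property. Define
\begin{equation}\label{soft}
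\epsilon_i=\int\frac{W_i(\omega|0)W_i(\omega|1)}{\sum_xW_i(\omega|x)}\,d\omega ,
\end{equation}
and assume that these numbers are positive.

We consider two receivers. The first draws $X'$ from the posterior law of $X$ and outputs $\pi(X')$, so that its output has the same distribution as the quantized source. The second outputs the minimum mean-square-error estimates $F_n=\Pr(\pi(X)<n\,|\,\Omega)$ of all threshold indicators. Its loss is the ranked probability score \cite{gr}
\[
S(\pi)=\sum_{n=1}^{N-1}\E\big(\mathbf 1\{\pi(X)<n\}-F_n\big)^2 .
\]

\begin{Theorem}\label{softthm}
Suppose that the channels are fully symmetric and all $M_i\ge4$. Order the positions by increasing $d_i$, computed from \eqref{soft}. Then the natural code minimizes both $\E|\pi(X)-\pi(X')|$ and $S(\pi)$.
\end{Theorem}

\begin{IEEEproof}
The posterior factors over the positions. The transition matrix from $X_i$ to $X_i'$ has entries
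\[
\int\frac{W_i(\omega|x)W_i(\omega|x')}{\sum_cW_i(\omega|c)}\,d\omega .
\]
By symmetry, its off-diagonal entries all equal $\epsilon_i$. It is a Gram matrix, so its eigenvalue $1-M_i\epsilon_i$ is nonnegative. Hence Theorem \ref{IA} applies with $Y=X'$. Given $\Omega$, the words $X$ and $X'$ are independent with the same law. Therefore
\[
S(\pi)=\sum_n\E\,F_n(1-F_n)=\sum_n\Pr\big(\pi(X)<n\le\pi(X')\big)=\tfrac12\E|\pi(X)-\pi(X')| ,
\]
which proves the second claim.
\end{IEEEproof}

Theorem \ref{softthm} makes no claim about the receiver that outputs the posterior median.

\section{Numerical Examples}

The following values are computed from the formulas above.

Let $M=8$, $L=4$ and $\epsilon=0.01$. By \eqref{closed}, the minimum MAE is about $121.6$ quantizer steps. The average over all assignments is $\Pr(Y\ne X)(N+1)/3\approx344.1$. As $L$ grows, the minimum of $D/N$ tends to $0.0297$, while the average tends to $1/3$.

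For unequal positions, take the example of Remark 1 with $\eta=0.001$. The natural code has MAE $0.2220$ with the quaternary digit first, and $0.2262$ with the quinary digit first. By Theorem \ref{IA}, the first value is the minimum over all $20!$ assignments.

\section{Conclusion}

For uniform quantizers and symmetric channels with at least four symbols, the natural code with suitably ordered digits minimizes the mean absolute error at every block length and every SNR. For identical positions with $\epsilon<1/M$, the optimal assignments are exactly the tree assignments. For identical binary or ternary positions we proved optimality when $\epsilon\le1/4$. We have not settled the range $1/4<\epsilon<1/M$ for these two alphabets. Blocks of $M$-PSK symbols with $M\ge5$ are also not covered, since their wrong symbols are not equally likely.

\appendices

\section{Proof of Theorem \ref{ineq}}

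We omit the index $i$ when discussing a single position. Put
\[
b=\frac{(M-1)\epsilon}{M},\qquad m=\frac{1-a}{b}=1+\frac1\epsilon,\qquad \rho=1-M\epsilon\ge0 .
\]
Then $m\ge M+1$ and $d=(M+1)/(3m)\in[1/m,1/3]$.

Let $M\ge3$ and $t\in[1/m,1/3]$. Let $\mu_t$ be the law on triples of symbols $(x,z,y)$ that is invariant under permutations of the alphabet and satisfies
\begin{equation}\label{mu}
\begin{aligned}
&\mu_t(x=z=y)=a, &&\mu_t(x=z\ne y)=\mu_t(x\ne z=y)=b,\\
&\mu_t(x=y\ne z)=b(m+1-3mt),\quad &&\mu_t(x,z,y\text{ distinct})=3b(mt-1).
\end{aligned}
\end{equation}
At $t=d$ the last probability is $(M-2)b$, so $\mu_d$ is the true law of $(X_i,Z_i,Y_i)$.

Fix an antisymmetric $T$. Let $R(t_1,\ldots,t_L)$ be the expectation of $T(x,z)T(y,z)$ when the positions are independent with laws $\mu_{t_i}$. We must bound $R(d_1,\ldots,d_L)$. The first lemma allows us to round its arguments.

\begin{Lemma}\label{round}
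Let all $M_i\ge3$, and let $1/m_i\le t_i^-\le d_i\le t_i^+\le1/3$. Let $U$ be uniform on $[0,1]$. Put $t_i=t_i^-$ if $U<\tau_i$ and $t_i=t_i^+$ otherwise, where $\tau_i\in[0,1]$ is chosen so that $\E t_i=d_i$. Then
\[
R(d_1,\ldots,d_L)\le\E\,R(t_1,\ldots,t_L).
\]
\end{Lemma}

\begin{IEEEproof}
Consider one position and condition on $z$. By \eqref{mu}, the law of $(x,y)$ is $G/M$, where $G$ is a symmetric stochastic matrix. For distinct $x,y\ne z$, its entries are
\[
G(z,z)=1-(M-1)\epsilon,\quad G(z,x)=\epsilon,\quad
G(x,x)=\epsilon(m+1-3mt),\quad G(x,y)=\frac{3\epsilon(mt-1)}{M-2}.
\]
The functions on the alphabet split into three orthogonal spaces, which do not depend on $t$ or $\epsilon$. On the constants, $G$ has eigenvalue $1$. On the span of $\mathbf 1_z-1/M$, it has eigenvalue $\rho$. On the functions that vanish at $z$ and sum to zero, it has eigenvalue
\begin{equation}\label{lambda}
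\lambda(t)=G(x,x)-G(x,y)=1-\epsilon-3\epsilon(mt-1)\frac{M-1}{M-2}.
\end{equation}
This function is affine and decreasing, with $\lambda(d)=\rho$ and $\lambda(1/3)=-\rho/(M-2)$.

For each $z\in V$, decompose $T(\cdot,z)$ in the tensor products of these spaces, using the uniform probability measure on $V$. For disjoint sets of positions $S$ and $J$, consider the component that uses the third space on $S$, the second on $J$, and the first elsewhere. Let $e_{S,J}$ be its squared norm, averaged over $z$. Then
\begin{equation}\label{expand}
R(t_1,\ldots,t_L)=\sum_Sr_S\prod_{i\in S}\lambda_i(t_i),\qquad
r_S=\sum_{J:\,J\cap S=\emptyset}e_{S,J}\prod_{j\in J}\rho_j\ \ge0 .
\end{equation}

Put $\xi_i=\lambda_i(t_i)$, $h_i=\lambda_i(t_i^-)$ and $l_i=\lambda_i(t_i^+)$. Then $\E\xi_i=\rho_i$ and $|l_i|\le\rho_i\le h_i$. By \eqref{expand}, it suffices to show that $\E\prod_{i\in S}\xi_i\ge\prod_{i\in S}\rho_i$.

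Choose $n\in S$ with the smallest $\tau_n$. Put $\Xi=\prod_{i\in S\setminus\{n\}}\xi_i$ and $H=\prod_{i\in S\setminus\{n\}}h_i$. We have $\Xi\le H$ always, and $\Xi=H$ when $U<\tau_n$. Hence
\begin{equation}\label{cheb}
\E(\Xi\xi_n)=l_n\E\,\Xi+(h_n-l_n)\tau_nH\ \ge\ \E\xi_n\cdot\E\,\Xi .
\end{equation}
Since $\E\xi_n\ge0$, induction on $|S|$ finishes the proof.
\end{IEEEproof}

Next we realize the laws $\mu_{1/k}$ on odd cycles. Let $\mu_t'$ be $\mu_t$ conditioned on the three symbols not being all equal.

\begin{Lemma}\label{words}
Let $k\ge k'\ge3$ be odd integers with $k'\le m$. Assume either that $k=k'$ and $M\ge3$, or that $M\ge4$. If $(M,k,k')=(4,5,3)$, assume also that $m\le10$. Then there is a random cyclic word of length $k$ in which any three consecutive symbols have law $\mu'_{1/k'}$.
\end{Lemma}

\begin{IEEEproof}
Take a cyclic word of length $k$ with no three equal symbols in a row. Let $u$ be the fraction of its adjacent pairs that are equal. Let $v$ be the fraction of its consecutive triples that have three distinct symbols. Apply a uniformly random rotation and a uniformly random permutation of the alphabet. Each triple then has the types $x=z\ne y$ and $x\ne z=y$ with probability $u$ each, and is distinct with probability $v$. By \eqref{mu}, it is enough to place the point
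\begin{equation}\label{point}
\Big(\frac1m,\ \frac3{k'}-\frac3m\Big)=\frac{k'}{m}\Big(\frac1{k'},0\Big)+\Big(1-\frac{k'}{m}\Big)\Big(0,\frac3{k'}\Big)
\end{equation}
in the convex hull of the attainable pairs $(u,v)$.

We use the blocks below. Each begins with $01$, so their counts add under cyclic concatenation, and no three equal symbols occur in a row.
\[
\begin{array}{l|ccccc}
\text{block}&01&011&012&0110&0123\\ \hline
\text{equal pairs}&0&1&0&2&0\\
\text{distinct triples}&0&0&3&0&4
\end{array}
\]
The two words
\begin{equation}\label{two}
(011)(01)^{(k-3)/2},\qquad (012)(01)^{(k-3)/2}
\end{equation}
give $(1/k,0)$ and $(0,3/k)$. This settles the case $k=k'$.

Suppose $k>k'$ and $k\ge7$. Write $k=3r+4s$ with $r\in\{1,3\}$ and $s\ge0$. The word $(011)^r(0110)^s$ has $u\ge1/3$ and $v=0$. The word $(012)^r(0123)^s$ gives $(0,1)$. Together with \eqref{two}, these put $(1/k',0)$ and $(0,3/k')$ in the convex hull.

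The remaining case is $(k,k')=(5,3)$. Here \eqref{point} lies on the line $v=1-3u$, with $u=1/m\le1/5$. The word $00121$ gives the point of this line with $u=1/5$. If $M\ge5$, the word $01234$ gives the point with $u=0$. If $M=4$, the words $00123$ and $01231$ give $(1/5,3/5)$ and $(0,4/5)$. Their midpoint is the point of the line with $u=1/10$, which suffices because $m\le10$.
\end{IEEEproof}

\begin{Lemma}\label{cycle}
Let $k_1\ge\cdots\ge k_L\ge3$ be odd integers with $k_i\le m_i$. Assume one of the following:
\begin{itemize}
\item all $k_i$ are equal and all $M_i\ge3$;
\item all $M_i\ge4$, and $m_i\le10$ whenever $(M_i,k_i)=(4,3)$.
\end{itemize}
Then $R(1/k_1,\ldots,1/k_L)\le\sum_ip_i(1-2/k_i)$.
\end{Lemma}

\begin{IEEEproof}
Let $k$ be odd, and let $P_s\in V$ for $s\in\mathbb Z_k$. With $\sigma_s=T(P_{s-1},P_s)$, antisymmetry gives
\begin{equation}\label{odd}
\sum_{s\in\mathbb Z_k}T(P_{s-1},P_s)T(P_{s+1},P_s)=-\sum_{s\in\mathbb Z_k}\sigma_s\sigma_{s+1}\le k-2 .
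\end{equation}
For the inequality, note that the sum is affine in each $\sigma_s$, so we may take all $\sigma_s=\pm1$. On an odd cycle, two neighboring signs must then agree.

Let $\mathcal E_i$ be the event that $i$ is the first position in which $x,z,y$ are not all equal. It has probability $p_i$. If no $\mathcal E_i$ occurs, then $T(x,z)=0$.

Fix $i$. Build a random cycle $(P_s)$ of length $k_i$ in $V$, with independent positions, as follows.
\begin{itemize}
\item In each position $j<i$, repeat one uniform symbol.
\item In position $i$, use Lemma \ref{words} with $k=k'=k_i$.
\item In each position $j>i$, repeat one uniform symbol with probability $a_j$. Otherwise use Lemma \ref{words} with $(k,k')=(k_i,k_j)$.
\end{itemize}
Every triple $(P_{s-1},P_s,P_{s+1})$ has the law of $(x,z,y)$ given $\mathcal E_i$. Taking expectations in \eqref{odd} gives $\E[T(x,z)T(y,z)\,|\,\mathcal E_i]\le1-2/k_i$. Multiply by $p_i$ and sum over $i$.
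\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{ineq}]
For each $i$, let $n_i\ge3$ be the odd integer with $1/(n_i+2)<d_i\le1/n_i$. Because $M_i\ge4$,
\[
m_i=\frac{M_i+1}{3d_i}\ge\frac{5n_i}{3}\ge n_i+2 .
\]
So Lemma \ref{round} applies with $t_i^-=1/(n_i+2)$ and $t_i^+=1/n_i$.

The rounded values satisfy $t_1\le\cdots\le t_L$. To see this, let $i<j$, so that $n_i\ge n_j$. If $n_i=n_j$, then $\tau_i\ge\tau_j$, and hence $t_i\le t_j$. If $n_i>n_j$, then $t_i\le1/n_i\le1/(n_j+2)\le t_j$.

The value $t_i=1/3$ occurs only if $d_i>1/5$. For $M_i=4$ this forces $m_i<25/3$. Hence Lemma \ref{cycle} applies with $k_i=1/t_i$ for every value of $U$. We conclude that
\[
R(d_1,\ldots,d_L)\le\E\,R(t_1,\ldots,t_L)\le\E\sum_ip_i(1-2t_i)=\sum_ip_i(1-2d_i),
\]
which is \eqref{main}.
\end{IEEEproof}

\section{Proof of Theorem \ref{unique}}

If $\pi$ has the form \eqref{tree}, the argument for \eqref{nat} gives
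\[
D(\pi)=M^{L-1}\frac{\epsilon(M^2-1)}{3}+a\sum_cD(\pi_c).
\]
Thus all tree assignments have the same MAE as the natural code. Also, if such a $\pi$ is optimal, then so is every $\pi_c$. By induction, it remains to show that an optimal $\pi$ has the form \eqref{tree}.

Let $\pi$ be optimal at $\epsilon_0\in(0,1/M)$, and take $T=T_\pi$. Write $R_\epsilon(t)=R(t,\ldots,t)$. By Theorem \ref{IA}, optimality at $\epsilon$ means $R_\epsilon(d)=\kappa(1-2d)$.

\emph{Step 1: two exact values.} The law $\mu_{1/3}$ is exchangeable. Unless $x=y=z$, transitivity gives
\[
T(x,z)T(y,z)+T(x,y)T(z,y)+T(y,x)T(z,x)=1 .
\]
Hence $R_\epsilon(1/3)=\kappa/3$ for every $\epsilon$.

At $\epsilon_0$ we have $m>5$. Let $k$ be the largest odd integer strictly below this $m$. Then $k\ge5$ and $k\ge m-2>3m/5$, so $1/k<d<1/3$. Apply Lemmas \ref{round} and \ref{cycle} with $t^-=1/k$ and $t^+=1/3$. Optimality forces $R_{\epsilon_0}(1/k)=\kappa(1-2/k)$.

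Consider a cycle of length $k$ with independent positions. Each position is constant with probability $a$. Otherwise it is a random rotation and relabeling of one of the two words \eqref{two}, which have probabilities $kb$ and $(m-k)b$. All three probabilities are positive. The sum in \eqref{odd} has expectation $kR_{\epsilon_0}(1/k)=\kappa(k-2)$, and it vanishes on constant cycles. It must therefore equal $k-2$ on every nonconstant cycle of this form.

This last property does not involve $\epsilon$. It follows that $R_\epsilon(1/k)=\kappa(1-2/k)$ for all $\epsilon\le\epsilon_0$.

\emph{Step 2: $\pi$ is optimal for all $\epsilon\le\epsilon_0$.} Let $\epsilon\to0$ in \eqref{lambda} and \eqref{expand}. The limits are
\[
\lambda_0(t)=1-3t\frac{M-1}{M-2},\qquad R_0(t)=F(\lambda_0(t)),\qquad F(\lambda)=\sum_{S,J}e_{S,J}\lambda^{|S|}.
\]
We have $R_0(t)=(1-1/N)(1-2t)$ at $t=1/3$ and $t=1/k$ by Step 1, and at $t=0$ by Parseval's identity.

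Let $\xi$ take the values $\lambda_0(0)=1$ and $\lambda_0(1/3)=-1/(M-2)$, with mean $\lambda_0(1/k)\in(0,1)$. The three values of $F$ just found are collinear, so $\E F(\xi)=F(\E\xi)$. As in \eqref{cheb}, $\E\xi^j\ge\E\xi\cdot\E\xi^{j-1}$. Since $\E\xi^2>(\E\xi)^2$, we get $\E\xi^j>(\E\xi)^j$ for all $j\ge2$. Hence $e_{S,J}=0$ whenever $|S|\ge2$.

Thus $R_\epsilon$ is affine in $t$. By Step 1, $R_\epsilon(d)=\kappa(1-2d)$ for all $\epsilon\le\epsilon_0$.

\emph{Step 3: the leading digit.} Let $A_n=\{x:\pi(x)<n\}$, and let $\partial A_n$ be its edge boundary in the Hamming graph on $V$. As $\epsilon\to0$,
\[
D(\pi)=\frac{2\epsilon}{N}\sum_n|\partial A_n|+O(\epsilon^2).
\]
By Step 2, the sum is the same as for the natural code. Lindsey's theorem \cite{lindsey} states that the first $n$ words of the natural code have the smallest edge boundary among all sets of $n$ words. So the two sums agree term by term.

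For $n=jM^{L-1}$ with $0<j<M$, this gives $|\partial A_n|=Mn(1-n/N)$. The Laplacian of the Hamming graph has eigenvalues $0,M,2M,\ldots$, so $\mathbf 1_{A_n}$ lies in the sum of the first two eigenspaces. It is therefore a sum of functions of one position each. Two nonconstant summands would produce at least three values, so $A_n$ depends on a single position.

These $M-1$ sets are nested, nonempty and proper, so they all depend on the same position. Hence $\pi$ has the form \eqref{tree}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{small}}

\begin{Lemma}\label{binary}
Let $0<a<1$ and $b>0$. Put $m=(1-a)/b$, $\gamma=b/a$ and $\kappa=1-a^L$, and assume
\[
m\ge5,\qquad \gamma\le1,\qquad 3\gamma\le m-4 .
\]
Let $x,z,y\in\{0,1\}^L$ have independent positions, each with a law invariant under complementation. Suppose that the types $x_i=z_i=y_i$, $\ x_i=z_i\ne y_i$, $\ x_i\ne z_i=y_i$ and $x_i=y_i\ne z_i$ have probabilities $a$, $b$, $b$ and $(m-2)b$. Then every antisymmetric $T$ with values in $[-1,1]$ satisfies
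\[
\E\,T(x,z)T(y,z)\le\kappa(1-2/m).
\]
\end{Lemma}

\begin{IEEEproof}
Index rows and columns by the pairs $00,11,10,01$, and define
\[
K_s=\frac14\begin{pmatrix}
2a&0&2b&0\\ 0&2a&0&2b\\ 2b&0&b(m-2+s)&b(m-2-s)\\ 0&2b&b(m-2-s)&b(m-2+s)
\end{pmatrix},\qquad \Phi(s)=T^{\top}K_s^{\otimes L}\,T .
\]
Here $T$ is viewed as a vector indexed by pairs of words. The matrix $K_{m-2}$ is the joint law of the pairs $x_iz_i$ and $y_iz_i$. So we must bound $\Phi(m-2)$.

\emph{Two path inequalities.} Draw words $P_0,\ldots,P_4$ with independent positions. In each position, choose a row of the following table and complement it with probability $1/2$.
\[
\begin{array}{c|c|c|c}
P_0P_1P_2P_3P_4&\text{probability}&(P_1P_0,\,P_2P_3)&(P_0P_1,\,P_4P_3)\\ \hline
00000&a&(00,00)&(00,00)\\
00101&b&(00,10)&(00,10)\\
01101&b&(10,10)&(01,10)\\
01001&b&(10,00)&(01,10)\\
01011&b&(10,01)&(01,11)\\
01010&(m-4)b&(10,01)&(01,01)
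\end{array}
\]
Each consecutive triple has the law of $(x,z,y)$. The last two columns have laws $K_{4-m}$ and $K_{m-6}$. With $\sigma_j=(-1)^jT(P_{j-1},P_j)$, it follows that
\[
\E\sigma_j\sigma_{j+1}=\Phi(m-2),\qquad \E\sigma_1\sigma_3=-\Phi(4-m),\qquad \E\sigma_1\sigma_4=\Phi(m-6).
\]
On $[-1,1]^4$ we have
\[
\sigma_1\sigma_2+\sigma_2\sigma_3-\sigma_1\sigma_3\le1,\qquad
\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_3\sigma_4-\sigma_1\sigma_4\le2,
\]
as one checks at the vertices. Both left-hand sides vanish when all the $P_j$ coincide, which has probability $1-\kappa$. Therefore
\begin{equation}\label{paths}
2\Phi(m-2)+\Phi(4-m)\le\kappa,\qquad 3\Phi(m-2)-\Phi(m-6)\le2\kappa .
\end{equation}

\emph{A chord inequality.} We claim that
\begin{equation}\label{chord}
(m-3)\Phi(m-6)\le2\Phi(4-m)+(m-5)\Phi(m-2).
\end{equation}
This is trivial for $m=5$, so let $m>5$. On the functions that are even and odd under complementation, $K_s$ acts by the blocks
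\[
\frac12\begin{pmatrix}a&b\\ b&b(m-2)\end{pmatrix},\qquad \frac12\begin{pmatrix}a&b\\ b&bs\end{pmatrix}.
\]
Hence $K_s=K_\gamma+(s-\gamma)\Delta$, where $K_\gamma$ and $\Delta$ are positive semidefinite. Expanding the tensor power shows that $\Phi$ is a polynomial in $s-\gamma$ with nonnegative coefficients.

Put $u=4-m-\gamma$, $v=m-6-\gamma$ and $w=m-2-\gamma$. The hypotheses give $u<v<w$, $\ u+w\ge0$ and $u+v+w\ge0$. Inequality \eqref{chord} says that a second divided difference of $\Phi$ is nonnegative. For $(s-\gamma)^{j+2}$, this divided difference is the complete homogeneous symmetric polynomial $h_j(u,v,w)$. It therefore suffices to show that $h_j(u,v,w)\ge0$ for all $j\ge0$.

If $v\ge0$, then $|u|\le w$ gives
\[
h_j(u,v,w)=\sum_{n=0}^jv^{j-n}\,\frac{w^{n+1}-u^{n+1}}{w-u}\ge0 .
\]
If $v<0$, the elementary symmetric polynomials of $u,v,w$ satisfy $e_1\ge0$, $e_3\ge0$ and
\[
e_2=uv+w(u+v)\le uv-(u+v)^2\le0 .
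\]
The recurrence $h_j=e_1h_{j-1}-e_2h_{j-2}+e_3h_{j-3}$, with $h_0=1$ and $h_{-1}=h_{-2}=0$, then gives $h_j\ge0$. This proves \eqref{chord}.

Finally, write $\phi=\Phi(m-2)$. Substituting \eqref{paths} into \eqref{chord} gives
\[
(m-3)(3\phi-2\kappa)\le2(\kappa-2\phi)+(m-5)\phi ,
\]
which is $m\phi\le(m-2)\kappa$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{small}]
Use the notation of Appendix A. The condition $\epsilon\le1/4$ means $m\ge5$. By \eqref{nat} and \eqref{reform}, we must show that $\E\,T_\pi(X,Z)T_\pi(Y,Z)\le\kappa(1-2d)$.

If $M=2$, then $d=1/m$ and $\gamma=1/(m-2)\le1/3$. Lemma \ref{binary} gives the result directly.

Let $M=3$, so that $d=4/(3m)$, and write $R(t)=R(t,\ldots,t)$. Lemma \ref{cycle} gives $R(1/3)\le\kappa/3$. By Lemma \ref{round}, it is enough to find $t^-\in[1/m,d]$ with $R(t^-)\le\kappa(1-2t^-)$.

For $5\le m\le6$, take $t^-=1/5$ and use Lemma \ref{cycle}.

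For $m>6$, take $t^-=1/m$. Under $\mu_{1/m}$, three distinct symbols never occur. So this law is obtained by choosing a uniformly random two-symbol subalphabet and using the law of Lemma \ref{binary} on it. Here $\gamma=2/(m-3)<2/3$, so $3\gamma<2<m-4$. Apply Lemma \ref{binary} for each choice of the $L$ subalphabets and average.
\end{IEEEproof}

\end{document}
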